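\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\bone}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{The Cost of Nonnegativity for\\ Backtrack-Downweighted Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Arrigo, Higham and Noferini showed that walks on an unweighted directed graph with $n$ nodes, with a factor $\theta$ charged for each backtracking step, can be counted using powers of a $3n \times 3n$ matrix. That matrix has negative entries in general, while the nonnegative Hashimoto matrix needs a row for every edge. We determine how small a nonnegative matrix can be. For $0<\theta\le 1$, we show that dimension $O(n\log^2(2/\theta))$ suffices on every such graph, however many edges it has. We also prove a matching worst-case lower bound, using regular graphs of large degree and girth. At $\theta=0$ no bound linear in $n$ is possible: on an undirected $d$-regular graph of girth at least $3d$, the dimension of the Hashimoto matrix is optimal up to an absolute constant. These results concern exact reproduction of the counts between all pairs of nodes, and the matrices that we construct need not be sparse.
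\end{abstract}

\section{Motivation}\label{sec:mot}

\subsection{Counting with and without Subtraction}

Classical walk counts are entries of powers of a nonnegative matrix. Much of the theory of network centrality rests on this fact. It allows the counts to be computed without cancellation, and it identifies the admissible range of the Katz parameter with a Perron--Frobenius eigenvalue.

Arrigo, Higham and Noferini \cite{AHN} studied \emph{backtrack-downweighted walks} (BTDWs), where every immediate return along an edge multiplies the weight of a walk by $\theta\in[0,1]$. On a directed graph with $n$ nodes and $m$ edges, two descriptions of the resulting counts are available.
\begin{description}
\item[a.] At the edge level, we may take powers of a weighted version of the Hashimoto matrix \cite{Ha89}; see \cite{Ba99,CFGGP19}. This matrix is nonnegative, but its dimension $m$ may be of order $n^2$.
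\item[b.] At the node level, we may use the four-term recurrence of \cite[Theorem~3.1]{AHN}, whose undirected case goes back to Bartholdi \cite{Ba99}. Its companion matrix $Z$ has dimension $3n$, but the recurrence works by overcounting and then subtracting.
\end{description}
The subtractions have consequences. The matrix $Z$ is not the adjacency matrix of a network with nonnegative weights, and its spectral radius can exceed the growth rate of the counts. This already happens on a star graph \cite[Remark~6.2]{AHN}.

\subsection{Small and Nonnegative}

We ask how far the result in \textbf{b} can be improved so as to share the nonnegativity of \textbf{a}. Let $\nu(A,\theta)$ be the least dimension of a nonnegative matrix whose powers give the BTDW counts of the graph with adjacency matrix $A$, after multiplication on each side by fixed nonnegative matrices. Our main result is that
\begin{equation}
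\beta_1\log^2(2/\theta)\;\le\;\sup_A\frac{\nu(A,\theta)}{n}\;\le\;\beta_2\log^2(2/\theta),
\qquad 0<\theta\le1,
\label{eq:main}
\end{equation}
where $\beta_1,\beta_2>0$ are absolute constants and the supremum runs over unweighted directed graphs of all sizes. So any fixed amount of backtracking, however small, permits a nonnegative description of size linear in $n$. For $\theta=0$ the supremum is infinite.

Later work on BTDWs includes a version of Ihara's theorem \cite{NQ} and walk-based Laplacians \cite{AD26}. To our knowledge, the best general bounds that follow from the existing literature are $n\le\nu(A,\theta)\le m+n$. In systems theory, finding $\nu(A,\theta)$ is an instance of the minimal positive realization problem \cite{BF04}. It is known there that nonnegativity can force an arbitrarily large increase in dimension \cite{BF99}. The bounds in \cite{CJM,Had99} treat scalar transfer functions, and are expressed through their poles, residues or vanishing coefficients. Here we need an upper bound that is uniform over all graphs, and a lower bound that adds up contributions from many nodes, so our arguments use the geometry of the graph. The tools that we borrow are credited where they appear.

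The manuscript is organized as follows. Section~\ref{sec:bg} sets up the notation. In section~\ref{sec:upper} we prove the upper bound, Theorem~\ref{thm:upper}. Corollary~\ref{cor:katz} then gives a nonnegative counterpart of \cite[Theorems~6.1 and~7.1]{AHN} in which the radius of convergence is always exact. Section~\ref{sec:girth} derives an identity that a small nonnegative realization must satisfy on a graph of large girth. We use it in section~\ref{sec:lower} to prove lower bounds for $\theta=0$, in Theorem~\ref{thm:zero}, and for small $\theta$, in Theorem~\ref{thm:lower}. Section~\ref{sec:disc} contains a brief discussion.

\section{Background and Notation}\label{sec:bg}

Graphs are finite, unweighted and directed, with no loops or multiple edges. We call a reciprocated pair of edges a \emph{link}. An undirected graph is one in which every edge belongs to a link, so an undirected $d$-regular graph has $m=nd$ edges and $nd/2$ links. Degree, distance and girth have their usual meanings for undirected graphs. Logarithms are natural, and $\mu=1-\theta$.

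The weight of a walk $i_0,i_1,\ldots,i_k$ is $\theta$ raised to the number of indices $s$ for which $i_s=i_{s+2}$, with $0^0=1$. As in \cite{AHN}, $(q_k(A))_{ij}$ is the total weight of the walks of length $k$ from $i$ to $j$, and $q_0(A)=I$. We write
\[
\Psi=\sum_{k\ge0}\alpha^kq_k(A).
\]
Unless convergence is mentioned, series in $\alpha$ are formal. Inequalities between matrix series are to hold for every entry of every coefficient.

A \emph{realization of order $N$} of a matrix series $\sum_k\alpha^kx_k$ is a triple of real matrices $(U,P,V)$, with $P\in\R^{N\times N}$, such that
\[
x_k=UP^kV\qquad\text{for all }k\ge0.
\]
It is \emph{nonnegative} if $U,P,V\ge0$. We refer to the indices of $P$ as \emph{states}. The quantity $\nu(A,\theta)$ is the least order of a nonnegative realization of $\Psi$. The three matrices may depend on $A$ and $\theta$ in any way. Since $UV=I$, we always have $\nu(A,\theta)\ge n$.

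Let $D$ be the diagonal part of $A^2$, and let $S$ have entries $a_{ij}a_{ji}$. It is shown in \cite[section~7]{AHN} that
\[
q_k(A)=\begin{bmatrix}I&0&0\end{bmatrix}Z^k\begin{bmatrix}I\\A\\A^2-\mu D\end{bmatrix},
\qquad
Z=\begin{bmatrix}0&I&0\\0&0&I\\-\mu^2(A-S)&\mu(\mu I-D)&A\end{bmatrix}.
\]
Thus order $3n$ suffices for every $\theta$ when signs are unrestricted.

For the edge-level description, define $L,R\in\{0,1\}^{m\times n}$ by letting the row of the edge $u\to v$ have a single one, in column $u$ for $L$ and in column $v$ for $R$. Let $J\in\{0,1\}^{m\times m}$ have $J_{ee'}=1$ exactly when $e'$ is the reverse of $e$. The weighted Hashimoto matrix is
\[
B=RL^T-\mu J\ge0.
\]
The $(e,w)$ entry of $B^{k-1}R$ is the total weight of the walks of length $k$ that begin with $e$ and end at $w$. Hence $q_k(A)=L^TB^{k-1}R$ for $k\ge1$, and adding $n$ states for $q_0(A)$ gives $\nu(A,\theta)\le m+n$.

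Set $F=\sum_{k\ge1}\alpha^kB^{k-1}R$. Then
\begin{equation}
\Psi=I+L^TF,\qquad F=\alpha R+\alpha BF=\alpha R\Psi-\mu\alpha JF.
\label{eq:F}
\end{equation}
On an undirected graph $J^2=I$ and $JR=L$. Multiplying $(I+\mu\alpha J)F=\alpha R\Psi$ by $I-\mu\alpha J$ then gives
\begin{equation}
(1-\mu^2\alpha^2)F=\alpha(R-\mu\alpha L)\Psi.
\label{eq:elim}
\end{equation}
This is the standard step that eliminates the edge variables, at the price of a subtraction.

\section{Removing the Subtractions}\label{sec:upper}

In this section we prove the following bound.

\begin{theorem}\label{thm:upper}
Let $0<\theta\le1$, and let $r$ be the least positive integer such that $108\,r^3(3/4)^r\le\theta^2$, so that $r=O(\log(2/\theta))$. Then every directed graph on $n$ nodes satisfies
\[
\nu(A,\theta)\le600\,r^2n.
\]
\end{theorem}

The idea is to replace the identity of the previous node by a binary word of length $O(r)$. This accounts for most of the weight of the walks without subtraction. We apply (\ref{eq:elim}) only to what is left, and the resulting negative term is then small enough to be absorbed. We begin with two lemmas on matrix series, in which a subscript denotes a coefficient.

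\begin{lemma}\label{lem:sys}
Suppose that a matrix series $x$ with $\sigma$ rows satisfies $x=b+Cx$, where $b$ and $C$ are nonnegative polynomials of degree at most $\tau$, and $C_0$ is nilpotent. Then $x$, and hence any subset of its rows, has a nonnegative realization of order $(\tau+1)\sigma$.
\end{lemma}

\begin{proof}
After multiplying by $(I-C_0)^{-1}\ge0$ we may assume that $C_0=0$. Put $y^{(j)}=\sum_{i\ge j}\alpha^{i-j}(b_i+\alpha C_{i+1}x)$. Then $y^{(0)}=x$, $y^{(\tau+1)}=0$ and
\[
y^{(j)}=b_j+\alpha C_{j+1}y^{(0)}+\alpha y^{(j+1)},\qquad 0\le j\le\tau.
\]
Stacking these equations gives $y=V+\alpha Py$ with $P,V\ge0$, and $U$ selects the first block.
\end{proof}

The next lemma allows a small negative term. Its hypothesis is in the spirit of nonoscillation criteria for scalar delay difference equations \cite{EZ89}.

\begin{lemma}\label{lem:absorb}
Suppose that a matrix series $x$ with $\sigma$ rows satisfies $x=b+(C-\Omega)x$, where $b$, $C$ and $\Omega$ are nonnegative polynomials of degree at most $\tau$, with $\tau\ge2$ and $C_0=\Omega_0=0$. Let $H=(I-C)^{-1}$. If $\Omega\le H/(3\tau^2)$, then $x$ has a nonnegative realization of order $2(2\tau+1)\sigma$.
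\end{lemma}

\begin{proof}
Let $\xi=1-1/\tau$, $\widehat C(\alpha)=C(\xi\alpha)$ and $X=(I-\widehat C)^{-1}(C-\widehat C)$. Since $1-\xi^j\ge\xi^{j-1}-\xi^j$ for $j\ge1$, we have $C-\widehat C\ge(\xi^{-1}-1)\widehat C$. Hence $X\ge(\xi^{-1}-1)(H(\xi\alpha)-I)$. Using $\xi^{\tau-1}\ge1/3$, we obtain
\[
X_j\ge\frac{H_j}{3\tau}\ge\tau\,\Omega_j,\qquad1\le j\le\tau.
\]
Now define
\[
Y=\sum_{j=1}^{\tau}\Bigl(1-\frac j\tau\Bigr)\alpha^jX_j,
\qquad
W=C-\widehat C+\widehat CY-Y-\Omega,
\]
so that $I-C+\Omega=(I-\widehat C)(I-Y)-W$.

We claim that $W\ge0$. We have $W_0=0$, and $W_j=(\widehat CY)_j\ge0$ for $j>\tau$. For $1\le j\le\tau$, the coefficient $(\widehat CY)_j$ involves only those $Y_i$ with $i\le j-1$. Since $X=C-\widehat C+\widehat CX$ and $X_0=0$, it follows that
\[
W_j\ge\Bigl(1-\frac{j-1}\tau\Bigr)X_j-\Bigl(1-\frac j\tau\Bigr)X_j-\Omega_j\ge0.
\]

With $y=(I-Y)x$, the equation for $x$ becomes
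\[
x=y+Yx,\qquad y=b+\widehat Cy+Wx.
\]
This system has nonnegative coefficients, degree at most $2\tau$, and a nilpotent coefficient matrix at $\alpha=0$. Lemma~\ref{lem:sys} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In Steps 1--4 the graph is undirected and every node $v$ has degree $d_v\ge3$. Step 5 removes these assumptions.

\medskip\noindent\emph{Step 1: splitting the Hashimoto matrix.}
We use an error-correcting code, as in the usual randomized test for equality of strings \cite{KN97}. By Hoeffding's inequality, a proportion at most $\exp(-r)$ of the words in $\{0,1\}^{8r}$ lie within Hamming distance $2r$ of a given word. A greedy choice therefore gives $2^r$ words at mutual distance at least $2r$. At each node $v$, distribute these words as evenly as possible among the neighbours, and let $\chi_v(u)$ be the word given to $u$. Each neighbour shares its word with at most $d_v/2^r$ others.

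Define $G_1\in\R^{m\times16rn}$ and $G_2\in\R^{16rn\times m}$ using the indices $(v,i,\zeta)$, where $v$ is a node, $1\le i\le8r$ and $\zeta\in\{0,1\}$. Their nonzero entries are
\[
(G_1)_{u\to v,\,(v,i,\zeta)}=\frac1{8r}\ \text{ if }\chi_v(u)_i\ne\zeta,
\qquad
(G_2)_{(v,i,\zeta),\,v\to w}=1\ \text{ if }\chi_v(w)_i=\zeta.
\]
The $(u\to v,\,v\to w)$ entry of $G_1G_2$ is the proportion of positions in which $\chi_v(u)$ and $\chi_v(w)$ differ. It is zero if the words agree, and otherwise lies in $[1/4,1]$. Let $K$ have a one in position $(u\to v,\,v\to w)$ when $u\ne w$ and $\chi_v(u)=\chi_v(w)$, and zeros elsewhere. Then
\[
RL^T-J=G_1G_2+K+E,\qquad\text{where } 0\le E\le\tfrac34B.
\]

\medskip\noindent\emph{Step 2: eliminating the edges.}
Put $z=G_2F$. Since $B=\theta RL^T+\mu(RL^T-J)$, (\ref{eq:F}) gives
\[
F=\alpha(\theta R\Psi+\mu R+\mu G_1z+\mu KF)+\mu\alpha EF.
\]
Substituting this repeatedly into its own last term, we find that
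\begin{equation}
F=\Phi(\theta R\Psi+\mu R+\mu G_1z)+\Gamma F,
\label{eq:iter}
\end{equation}
where
\[
\Phi=\alpha\sum_{j=0}^{r-1}(\mu\alpha E)^j,\qquad\Gamma=\mu\Phi K+(\mu\alpha E)^r.
\]
Let $\widetilde\Psi=\Psi/(1-(\mu\alpha)^{2r})\ge0$ and $\pi=\sum_{i=0}^{r-1}(\mu\alpha)^{2i}$. By (\ref{eq:elim}), $F=\alpha\pi(R-\mu\alpha L)\widetilde\Psi$. Using this in the term $\Gamma F$ of (\ref{eq:iter}) gives
\begin{equation}
F=\mu\Phi R+\mu\Phi G_1z+(\theta\Phi R+\alpha\pi\Gamma R)\widetilde\Psi-\Theta\widetilde\Psi,
\label{eq:closed}
\end{equation}
where $\Theta=\theta(\mu\alpha)^{2r}\Phi R+\mu\alpha^2\pi\Gamma L$.

\medskip\noindent\emph{Step 3: the negative term is small.}
Consider the walks that begin with $u\to v$, take $i$ further steps without backtracking, and then retrace their route as far as $u$, or as far as $v$. Each has exactly one backtracking step, provided that $i\ge1$ in the second case. As all degrees are at least three,
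\begin{equation}
B^{2i+1}R\ge\theta L\quad(i\ge0),
\qquad
(B^{2i}R)_{u\to v,\,v}\ge\theta(d_v-1)2^{i-1}\quad(i\ge1).
\label{eq:retrace}
\end{equation}
The second inequality gives $\theta R\le2^{-r}B^{2r}R$. Also, row $u\to v$ of $KL$ vanishes outside column $v$, where its entry is at most $d_v/2^r\le2^{1-r}(d_v-1)$. So $KL\le2^{1-r}\theta^{-1}B^{2i+2}R$ for all $i\ge0$.

We now bound the three parts of $\Theta$, with $i$ and $j$ running from $0$ to $r-1$:
\begin{align*}
\theta(\mu\alpha)^{2r}\Phi R&\le2^{-r}\sum_j\alpha^{2r+j+1}B^{2r+j}R\le2^{-r}F,\\
\mu\alpha^2\pi(\mu\alpha E)^rL&\le\frac{(3/4)^r}\theta\sum_i\alpha^{r+2i+2}B^{r+2i+1}R\le\frac{(3/4)^r}\theta F,\\
\mu^2\alpha^2\pi\Phi KL&\le\frac{2^{1-r}}\theta\sum_{i,j}\alpha^{j+2i+3}B^{j+2i+2}R\le\frac{r2^{1-r}}\theta F.
\end{align*}
The second line uses the first inequality in (\ref{eq:retrace}). Adding, and using the choice of $r$,
\begin{equation}
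\Theta\le\frac{4r(3/4)^r}\theta F\le\frac\theta{27r^2}F.
\label{eq:small}
\end{equation}

\medskip\noindent\emph{Step 4: absorbing the negative term.}
Set
\[
x=\begin{bmatrix}z\\\widetilde\Psi\end{bmatrix},\qquad
G=\begin{bmatrix}G_2\\L^T\end{bmatrix},\qquad
Q=\begin{bmatrix}0\\I\end{bmatrix}.
\]
Then $x=Q+GF+(\mu\alpha)^{2r}Q\widetilde\Psi$, and in particular $x\ge GF\ge0$. Inserting (\ref{eq:closed}) gives $x=b+(C-\Omega)x$, where
\begin{gather*}
b=Q+\mu G\Phi R,\qquad\Omega=\begin{bmatrix}0&G\Theta\end{bmatrix},\\
C=\begin{bmatrix}\mu G\Phi G_1&\ G(\theta\Phi R+\alpha\pi\Gamma R)+(\mu\alpha)^{2r}Q\end{bmatrix}.
\end{gather*}
These polynomials are nonnegative and of degree at most $\tau=3r$, and $C$ and $\Omega$ vanish at $\alpha=0$.

The second block column of $H=(I-C)^{-1}$ is $HQ=Q+HCQ\ge\theta HG\Phi R$. Therefore
\[
x=Hb-H\Omega x\le Hb\le\Bigl(1+\frac\mu\theta\Bigr)HQ=\frac1\theta HQ.
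\]
With (\ref{eq:small}) this gives $G\Theta\le HQ/(27r^2)$, so $\Omega\le H/(3\tau^2)$.

The series that we require is $\Psi$, rather than $\widetilde\Psi$, so we append it as a third block of unknowns. We have
\begin{equation}
\begin{bmatrix}z\\\Psi\end{bmatrix}=Q+GF,\qquad\widetilde\Psi=I+L^TF+(\mu\alpha)^{2r}\widetilde\Psi.
\label{eq:three}
\end{equation}
Inserting (\ref{eq:closed}) in (\ref{eq:three}) gives a system $x'=b'+(C'-\Omega')x'$ for $(z,\widetilde\Psi,\Psi)$. Its first two block rows are those above, and $\Psi$ does not occur on the right. Let $b''$ be the third block of $b'$, and let $C''$ be the third block row of $C'$ with its zero block omitted. Then
\[
b''=I+\mu L^T\Phi R,\qquad C''Q\ge\theta L^T\Phi R,
\]
and the $(\Psi,\widetilde\Psi)$ block of $H'=(I-C')^{-1}$ is $C''HQ\ge C''Q$. The inequality for $x$ can be refined by separating its constant term: since $HQ-Q=HCQ\ge\theta HG\Phi R$,
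\[
x\le HQ+\frac\mu\theta(HQ-Q).
\]
It follows that
\[
L^TF=\Psi-I\le\mu L^T\Phi R+C''x\le\frac\mu\theta C''Q+C''\Bigl(\frac1\theta HQ-\frac\mu\theta Q\Bigr)=\frac1\theta C''HQ.
\]
By (\ref{eq:small}), the only new nonzero block of $\Omega'$ satisfies $L^T\Theta\le C''HQ/(27r^2)$. Hence $\Omega'\le H'/(3\tau^2)$. Lemma~\ref{lem:absorb} now shows that $\Psi$ has a nonnegative realization of order
\begin{equation}
2(6r+1)(16r+2)n.
\label{eq:coreorder}
\end{equation}

\medskip\noindent\emph{Step 5: general directed graphs.}
In the undirected graph formed by the links, repeatedly delete a node of degree at most two. We call what remains the core. It is empty or has minimum degree at least three. At most $2n$ links are deleted. Let $L_*$, $R_*$, $J_*$ and $F_*$ be the restrictions of $L$, $R$, $J$ and $F$ to the edges of these links, of which there are at most $4n$.

Take a nonnegative realization $(U,P,V)$ for the core, of order $N$ at most (\ref{eq:coreorder}), and pad $U$ and $V$ with zeros at the other nodes. Let $T$ be the generating function of the walks that have length zero or begin with an edge outside the core. A step from a core edge to any other edge of the graph outside the core cannot backtrack. Splitting each walk where it first leaves the core therefore gives
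\[
\Psi=T+\alpha UPy,\qquad y=VT+\alpha Py,\qquad T=I+L_*^TF_*+\alpha(A-S)\Psi.
\]
Substituting the first and third equations in $F_*=\alpha R_*\Psi-\mu\alpha J_*F_*$ gives
\[
F_*=\alpha R_*\bigl(I+\alpha(A-S)\Psi+\alpha UPy\bigr)+\alpha(R_*L_*^T-\mu J_*)F_*.
\]
These four equations have nonnegative coefficients and degree at most two. At $\alpha=0$ their coefficient matrix is strictly triangular in the order $F_*,T,y,\Psi$. By Lemma~\ref{lem:sys},
\[
\nu(A,\theta)\le3(N+6n)\le(576r^2+168r+30)n\le600r^2n,
\]
where the last inequality holds because the definition of $r$ forces $r\ge8$.
\end{proof}

For network centrality, Theorem~\ref{thm:upper} has the following consequence.

\begin{corollary}\label{cor:katz}
For $0<\theta\le1$, every directed graph has a nonnegative realization $(U,P,V)$ of $\Psi$, of order $O(n\log^2(2/\theta))$, for which the radius of convergence of $\Psi$ is exactly $1/\rho(P)$. Within this radius the BTDW Katz vector is
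\[
\Psi\bone=U(I-\alpha P)^{-1}V\bone.
\]
More generally, $\sum_kc_kq_k(A)=Uf(P)V$ whenever the series $f(P)=\sum_kc_kP^k$ converges.
\end{corollary}

\begin{proof}
Only the statement about the radius needs proof. Delete every state that contributes to no product $UP^kV$. For any remaining states $s,s'$ there are $i,j,a,b$ such that $(UP^a)_{is}>0$ and $(P^bV)_{s'j}>0$. By nonnegativity, $(P^k)_{ss'}$ is at most a constant multiple of $(q_{k+a+b}(A))_{ij}$. So $\sum_k\alpha^kP^k$ and $\Psi$ have the same radius of convergence.
\end{proof}

\section{Graphs of Large Girth}\label{sec:girth}

The states of an arbitrary realization have no prescribed relation to the nodes or edges of the graph. We now show that nonnegativity supplies such a relation when there are no short cycles. Throughout this section we assume the following.
\begin{itemize}
\item[(H)] $\kappa$ is a positive integer, the graph is undirected and $d$-regular with girth greater than $160\kappa$, and $(U,P,V)$ is a nonnegative realization of $\Psi$ of order $N\le\kappa n$.
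\end{itemize}
We put $h=10\kappa$. As in rectangle bounds for nonnegative rank \cite{Ya91}, our starting point is that no state can contribute to an entry that ought to be zero.

\begin{lemma}\label{lem:anchor}
For each state $s$ there are a node $v(s)$ and an integer $o(s)$ with the following property. If $0\le a,b\le h$ and $(UP^a)_{is}(P^bV)_{sj}>0$, then
\[
\dist(i,v(s))\le a+o(s),\qquad\dist(v(s),j)\le b-o(s).
\]
\end{lemma}

\begin{proof}
Let $\mathcal I$ be the set of pairs $(i,a)$ with $a\le h$ and $(UP^a)_{is}>0$, and let $\mathcal J$ be the set of pairs $(j,b)$ with $b\le h$ and $(P^bV)_{sj}>0$. If either is empty, any choice will do. Otherwise, for $(i,a)\in\mathcal I$ and $(j,b)\in\mathcal J$ we have $(q_{a+b}(A))_{ij}>0$, so there is a walk of length $a+b$ from $i$ to $j$. As there are no short odd cycles,
\begin{equation}
\dist(i,j)\le a+b,\qquad\dist(i,j)\equiv a+b\pmod2.
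\label{eq:parity}
\end{equation}
All the nodes involved lie in one ball of radius $4h$. Since the girth exceeds $16h$, this ball is a tree whose distances agree with those of the graph. On this tree define
\[
\phi_1(v)=\max_{(i,a)\in\mathcal I}\bigl(\dist(i,v)-a\bigr),\qquad
\phi_2(v)=\max_{(j,b)\in\mathcal J}\bigl(\dist(v,j)-b\bigr),
\]
and choose $v$ to minimize $\phi_1+\phi_2$. By (\ref{eq:parity}), the numbers within each maximum have a common parity.

Suppose that all the maximizing nodes for $\phi_1(v)$ and $\phi_2(v)$ lie in one component of the tree with $v$ removed. A step into that component lowers every maximal term by one. The other terms rise by at most one, and were smaller by at least two. Both maxima therefore fall, a contradiction. So $v$ lies on the path between some maximizers $i$ and $j$, and
\[
\phi_1(v)+\phi_2(v)=\dist(i,j)-a-b\le0.
\]
We take $v(s)=v$ and $o(s)=\phi_1(v)$.
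\end{proof}

We call $v(s)$ the \emph{anchor} of $s$. Fix $a\in\{1,\ldots,h\}$ such that at most $N/h\le n/10$ states have $|o(s)|=a$, and set
\[
\ell=2a\le20\kappa,\qquad f_s(i)=(UP^a)_{is},\qquad g_s(j)=(P^aV)_{sj}.
\]
Then
\begin{equation}
\sum_sf_s(i)g_s(j)=(q_\ell(A))_{ij},
\label{eq:fact}
\end{equation}
and the right-hand side equals one when $\dist(i,j)=\ell$. The \emph{level} of $s$ is $a+o(s)$. Let $\cS(v,p)$ be the set of states with anchor $v$ and level $p$, and put $k(v,p)=1+|\cS(v,p)|$.

We next discard some links. Call a node \emph{good} if it anchors at most $10\kappa$ states, none of which has level $0$ or $\ell$. At most $n/5$ nodes are not good. For $s\in\cS(v,p)$ with $0<p<\ell$, call the link $\{v,w\}$ \emph{exceptional for $s$} if $f_s(i)g_s(j)>1$ for some nodes $i$ and $j$, at distances $p$ and $\ell-p$ from $v$, that are both reached from $v$ through $w$. A state has at most one exceptional link. Indeed, witnesses $i,j$ and $i',j'$ for two different links would have $\dist(i,j')=\dist(i',j)=\ell$, and then (\ref{eq:fact}) would give $f_s(i)g_s(j')f_s(i')g_s(j)\le1$.

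Let $\cE_1$ consist of the links that join good nodes and are exceptional for no state. Then
\begin{equation}
|\cE_1|\ge\frac{3nd}{10}-\kappa n.
\label{eq:E1}
\end{equation}
Let $v_0,\ldots,v_\ell$ be a path in $\cE_1$. By Lemma~\ref{lem:anchor}, a state of level $p$ with $f_s(v_0)g_s(v_\ell)>0$ has its anchor within distance $p$ of $v_0$ and $\ell-p$ of $v_\ell$. That anchor must be $v_p$, so
\begin{equation}
\sum_{p=1}^{\ell-1}\ \sum_{s\in\cS(v_p,p)}f_s(v_0)g_s(v_\ell)=1.
\label{eq:path}
\end{equation}

We will take a signed combination of these identities. It is designed so that the states at each node cannot distinguish the incoming paths from paths that arrive from the opposite direction, and so are about to backtrack.

To do this we construct sets $\cE_1\supseteq\cdots\supseteq\cE_\ell$ and, for both orientations of each $\{u,v\}\in\cE_p$, a vector $\psi_p(u,v)\in\R^n$. This vector is supported on the nodes at distance $p$ from $v$ that are reached through $u$. We start by letting $\psi_1(u,v)$ be the $u$th unit vector. Suppose that stage $p<\ell$ is complete, and fix $v$. For $\{u,v\}\in\cE_p$, let
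\[
z_u=\Bigl(\ip{\psi_p(u,v)}{\bone},\ \bigl(\ip{\psi_p(u,v)}{f_s}\bigr)_{s\in\cS(v,p)}\Bigr)\in\R^{k(v,p)}.
\]
For each $w$ with $\{v,w\}\in\cE_p$ we seek real coefficients such that
\begin{equation}
\sum_{u\ne w}\lambda_uz_u=\gamma(v,p)\,z_w,
\qquad\text{and we set}\qquad
\psi_{p+1}(v,w)=\sum_{u\ne w}\lambda_u\psi_p(u,v).
\label{eq:replace}
\end{equation}
The numbers $\gamma(v,p)\in(0,1]$, and any restrictions on the coefficients, will be specified in section~\ref{sec:lower}. The set $\cE_{p+1}$ consists of the links of $\cE_p$ for which coefficients exist at both ends.

Suppose that a node $j$ is incident to a link of $\cE_\ell$, and let $\psi$ be the average of $\psi_\ell(v,j)$ over all $\{v,j\}\in\cE_\ell$. Unwinding (\ref{eq:replace}) gives, for each $0\le p<\ell$,
\begin{equation}
\psi=\sum_{v_p,\ldots,v_\ell}c(v_p,\ldots,v_\ell)\,\psi_{p+1}(v_p,v_{p+1}),
\label{eq:unwind}
\end{equation}
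where the sum is over paths in $\cE_1$ ending at $v_\ell=j$ that arise in the construction. Here $c(v_\ell)=1$ and $c(v_p,\ldots,v_\ell)=\lambda_{v_p}c(v_{p+1},\ldots,v_\ell)$. The factor $\lambda_{v_p}$ is the coefficient used to form $\psi_{p+2}(v_{p+1},v_{p+2})$, or the averaging weight if $p=\ell-1$.

\begin{lemma}\label{lem:key}
For each $\{v,j\}\in\cE_\ell$,
\begin{equation}
\ip{\psi_\ell(v,j)}{\bone}\ge\prod_{p=1}^{\ell-1}\min\{\gamma(v,p),\gamma(j,p)\}.
\label{eq:mass}
\end{equation}
Moreover,
\begin{equation}
\ip{\psi}{\bone}=\sum_{p=1}^{\ell-1}\sum_{v_p,\ldots,v_\ell}c(v_p,\ldots,v_\ell)\,\gamma(v_p,p)
\sum_{s\in\cS(v_p,p)}\ip{\psi_p(v_{p+1},v_p)}{f_s}\,g_s(j).
\label{eq:key}
\end{equation}
\end{lemma}

\begin{proof}
The first coordinate of (\ref{eq:replace}) says that $\ip{\psi_{p+1}(v,w)}{\bone}=\gamma(v,p)\ip{\psi_p(w,v)}{\bone}$. Induction on $p$ gives (\ref{eq:mass}).

By (\ref{eq:unwind}) with $p=0$, $\ip{\psi}{\bone}$ is the sum of all the $c(v_0,\ldots,v_\ell)$. Multiply each of these by the left-hand side of (\ref{eq:path}). In the $p$th term, summing over $v_0,\ldots,v_{p-1}$ turns $c(v_0,\ldots,v_\ell)f_s(v_0)$ into
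\[
c(v_p,\ldots,v_\ell)\,\ip{\psi_{p+1}(v_p,v_{p+1})}{f_s}.
\]
For $s\in\cS(v_p,p)$, this inner product equals $\gamma(v_p,p)\ip{\psi_p(v_{p+1},v_p)}{f_s}$, by (\ref{eq:replace}).
\end{proof}

A node in the support of $\psi_p(v_{p+1},v_p)$ is at distance $p-1$ from $v_{p+1}$, and so within distance $\ell-2$ of $j$. Every walk of length $\ell$ from such a node to $j$ must backtrack. This is why the right-hand side of (\ref{eq:key}) is small when $\theta$ is small.

\section{Lower Bounds}\label{sec:lower}

We begin with the nonbacktracking case, where the coefficients need no restrictions.

\begin{theorem}\label{thm:zero}
Every undirected $d$-regular graph of girth at least $3d$ satisfies
\[
\frac m{150}\le\nu(A,0)\le m+n.
\]
\end{theorem}

\begin{proof}
The upper bound was noted in section~\ref{sec:bg}. If $d\le150$, the lower bound follows from $\nu(A,0)\ge n$. Otherwise let $\kappa=\lceil d/150\rceil<d/75$, and suppose that $\nu(A,0)\le\kappa n$. Then (H) holds.

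Take $\gamma(v,p)=1$ and allow all real coefficients in (\ref{eq:replace}). The vectors $z_w$ that are not in the span of the others are linearly independent. So at most $k(v,p)$ links are lost at node $v$ in stage $p$, and the total loss is at most $n\ell+N\le21\kappa n$. By (\ref{eq:E1}),
\[
|\cE_\ell|\ge(3d/10-22\kappa)n>0.
\]
The left-hand side of (\ref{eq:key}) is at least one, by (\ref{eq:mass}). However, when $\theta=0$ and $\dist(i,j)\le\ell-2$ we have $(q_\ell(A))_{ij}=0$, and then (\ref{eq:fact}) forces $f_s(i)g_s(j)=0$ for every $s$. So the right-hand side of (\ref{eq:key}) is zero, a contradiction.
\end{proof}

For $\theta>0$ we must control the size of the coefficients. The next lemma does this at a cost whose logarithm is linear in the dimension, so that the costs of successive stages can be added.

\begin{lemma}\label{lem:comb}
Let $M$ and $k$ be positive integers with $k\le(\log M)^2/32$, and let $(z_u)$ be a finite family of vectors in $\R^k$. With fewer than $2M^3$ exceptions, every index $w$ admits coefficients such that
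\[
\sum_{u\ne w}\lambda_uz_u=\exp\Bigl(-\frac{16k}{\log M}\Bigr)z_w,
\qquad\sum_u|\lambda_u|\le1,\qquad\max_u|\lambda_u|\le M^{-2}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $M$ be an integer larger than a suitable absolute constant, let $\kappa=\lfloor(\log M)^2/640\rfloor$, and let $0\le\theta\le M^{-6}$. Then every undirected $M^4$-regular graph of girth greater than $160\kappa$ satisfies $\nu(A,\theta)>\kappa n$.
\end{theorem}

\begin{proof}
Suppose not, so that (H) holds with $d=M^4$. In (\ref{eq:replace}) take
\[
\gamma(v,p)=\exp\bigl(-16k(v,p)/\log M\bigr),
\]
and impose the two coefficient bounds of Lemma~\ref{lem:comb}. The lemma applies because $k(v,p)\le11\kappa$ at good nodes. By induction, $\|\psi_p(u,v)\|_1\le1$.

At most $2M^3n\ell\le40\kappa nd/M$ links are lost in total. For large $M$, (\ref{eq:E1}) then gives $|\cE_\ell|\ge nd/4$. Choose $j$ incident to at least $d/2$ links of $\cE_\ell$. The averaging weights then satisfy the same two bounds as the other coefficients. Each end of a link in $\cE_\ell$ anchors at most $10\kappa$ states, so (\ref{eq:mass}) gives
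\begin{equation}
\ip{\psi}{\bone}\ge\exp\Bigl(-\frac{16(\ell+20\kappa)}{\log M}\Bigr)\ge\frac1M.
\label{eq:big}
\end{equation}

We now bound the right-hand side of (\ref{eq:key}). If $\dist(i,j)=\ell-2$, each walk of length $\ell$ from $i$ to $j$ is obtained by inserting a two-step excursion into the shortest path. Hence
\begin{equation}
\sum_sf_s(i)g_s(j)\le\theta\ell d\qquad\text{when }\dist(i,j)=\ell-2.
\label{eq:near}
\end{equation}
Fix $p$ and $v_{p+1},\ldots,v_\ell$, and write $w=v_{p+1}$. With $v$ playing the role of $v_p$, and absolute values taken entrywise, consider
\[
\Delta=\sum_v|\lambda_v|\sum_{s\in\cS(v,p)}\ip{|\psi_p(w,v)|}{f_s}\,g_s(j).
\]
The sets $\cS(v,p)$ in this sum are disjoint. If $p=1$, then $\psi_1(w,v)$ is the unit vector at $w$, and (\ref{eq:near}) gives $\Delta\le\theta\ell d$. If $p\ge2$, we use
\[
|\psi_p(w,v)|\le M^{-2}\sum_{u:\,\{u,w\}\in\cE_{p-1}}|\psi_{p-1}(u,w)|,
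\]
whose right-hand side does not depend on $v$. There are two kinds of term.
\begin{itemize}
\item Suppose that $w=j$ or $u\ne v_{p+2}$. Then $\psi_{p-1}(u,w)$ is supported at distance exactly $\ell-2$ from $j$. By (\ref{eq:near}) and $|\lambda_v|\le M^{-2}$, this $u$ contributes at most $M^{-4}\theta\ell d$. There are at most $d=M^4$ such terms.
\item Suppose that $u=v_{p+2}$. Every node $i$ in the support is at distance $p$ from $v$, and is reached through $w$. As $\{v,w\}$ is not exceptional, $f_s(i)g_s(j)\le1$ for $s\in\cS(v,p)$. Since $\sum_v|\lambda_v|\le1$, this term contributes at most $10\kappa M^{-2}$.
\end{itemize}
In all cases $\Delta\le\theta\ell d+10\kappa M^{-2}\le30\kappa M^{-2}$.

For each $p$, the numbers $|c(v_{p+1},\ldots,v_\ell)|$ sum to at most one. So (\ref{eq:key}) gives $\ip{\psi}{\bone}\le600\kappa^2M^{-2}$. For large $M$ this contradicts (\ref{eq:big}).
\end{proof}

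Erd\H{o}s and Sachs \cite{ES63} proved that, for all $d,g\ge3$, there is a $d$-regular graph of girth at least $g$ with at most $4d^g$ nodes. This supplies the graphs needed for our main result.

\begin{corollary}\label{cor:main}
The bounds (\ref{eq:main}) hold, and they remain true if the supremum is restricted to undirected regular graphs. For $\theta=0$, there is an absolute constant $\beta_3>0$ such that, for infinitely many $n$, some undirected graph on $n$ nodes has
\[
\nu(A,0)\ge\beta_3\,\frac{n\log n}{\log\log n}.
\]
\end{corollary}

\begin{proof}
The upper bound in (\ref{eq:main}) is Theorem~\ref{thm:upper}. For $\theta$ below an absolute constant, the lower bound follows from Theorem~\ref{thm:lower} with $M=\lfloor\theta^{-1/6}\rfloor$. For the remaining $\theta$ it follows from $\nu(A,\theta)\ge n$. For the last statement, apply Theorem~\ref{thm:zero} to graphs with $d<n\le4d^{3d}$ and let $d\to\infty$.
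\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:lower} uses $q_k(A)=UP^kV$ only for $k\le20\kappa$. Those matrices can simply be tabulated with $(20\kappa+1)n$ states, by Lemma~\ref{lem:sys} with $C=0$. So, on these graphs, no nonnegative realization of the short walk counts improves on a table by more than a constant factor. When $\theta=M^{-6}$, Theorem~\ref{thm:upper} shows that a further constant factor is enough to cover walks of every length.
\end{remark}

\section{Discussion}\label{sec:disc}

We have determined, up to absolute constants, the worst-case cost in dimension of removing the subtractions from the node-level theory of \cite{AHN}. For $0<\theta\le1$, the factor three in the size of the companion matrix is replaced by a factor of order $\log^2(2/\theta)$. BTDW centralities can then be read from classical walk counts on a nonnegatively weighted network whose size does not depend on the number of edges. In the construction, one logarithm comes from the length of the code words, and the other from the number of steps needed to make the negative term small. Theorem~\ref{thm:lower} shows that neither can be saved in the worst case, and Theorem~\ref{thm:zero} shows that fully nonbacktracking walks can require a number of states proportional to the number of edges.

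Our bounds are on dimension, rather than on arithmetic cost. The matrix $P$ of Theorem~\ref{thm:upper} may be dense, and we have not optimized the constants, so the sparse linear system of \cite{AHN} remains the practical route to a single Katz vector. It would be interesting to know whether the same order can be achieved with a number of nonzeros comparable to $m$. Also, our lower bounds apply to the full matrices $q_k(A)$. Their row sums are constant on a regular graph, so a lower bound for the row sums alone would need different examples. Finally, we do not know the largest value of $\nu(A,0)$ on $n$ nodes, for which our results leave a gap between $n\log n/\log\log n$ and $n^2$.

\appendix
\section{Combinations with Small Coefficients}\label{sec:app}

The argument below uses the Hadamard power method for bounding the rank of a perturbed identity matrix; see Alon \cite{Al09}. Lata{\l}a and Nayar \cite{LN} used the same device to prove a related inequality for moments of random vectors.

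\medskip\noindent
\textbf{Proof of Lemma~\ref{lem:comb}}

Write $\gamma=\exp(-16k/\log M)$, and suppose that at least $2M^3$ indices are exceptions. For such an index $w$, the admissible sums $\sum_{u\ne w}\lambda_uz_u$ form a compact convex set that contains $0$ but not $\gamma z_w$. By separation and rescaling, there is a vector $y_w$ with $\ip{y_w}{z_w}=1$ whose inner product with every admissible sum is less than $\gamma$. Fewer than $M^2$ indices $u\ne w$ can satisfy $|\ip{y_w}{z_u}|\ge\gamma$. Otherwise, coefficients $\pm M^{-2}$ on $M^2$ of them would give an admissible sum with inner product at least $\gamma$.

Join two exceptions $u,w$ if $|\ip{y_w}{z_u}|\ge\gamma$ or $|\ip{y_u}{z_w}|\ge\gamma$. The resulting graph has average degree at most $2M^2-2$. By Tur\'an's theorem it has an independent set of size $M$. On this set, the numbers $\ip{y_w}{z_u}$ form an $M\times M$ matrix of rank at most $k$, with unit diagonal and off-diagonal entries of modulus less than $\gamma$.

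Let $t=\lceil(\log M)^2/(32k)\rceil$, so that $\gamma^{2t}\le1/M$ and $kt\le(\log M)^2/16$. Let $Y$ be the matrix obtained by raising every entry to the power $t$. Then $\operatorname{tr}Y=M$ and $\|Y\|_F^2\le2M$. The trace is at most the sum of the singular values, so the Cauchy--Schwarz inequality gives
\[
\operatorname{rank}Y\ge\frac{(\operatorname{tr}Y)^2}{\|Y\|_F^2}\ge\frac M2.
\]
On the other hand, the rank of $Y$ is at most the number of monomials of degree $t$ in $k$ variables. Hence
\[
\operatorname{rank}Y\le\binom{k+t}t=\sum_i\binom ki\binom ti\le\sum_i\frac{(kt)^i}{(i!)^2}\le\exp\bigl(2\sqrt{kt}\bigr)\le\sqrt M.
\]
Thus $M\le4$, which contradicts $(\log M)^2\ge32k\ge32$. \qed

\end{document}
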